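# Estimating the Pseudo-Spectral Gap without the Stationary Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the cost of estimating the pseudo-spectral gap $\gamma$ of a $d$-state Markov chain when each simulated transition may start from a chosen state. Reversibility is not assumed. From a single trajectory, relative error $\varepsilon$ requires $\Omega((\pi_\star\gamma\varepsilon^2)^{-1})$ transitions even if the stationary law $\pi$ is known, where $\pi_\star$ is its smallest entry. With restarts, we show that $O(d\log d/(\gamma\varepsilon^2))$ transitions suffice for every known $\pi$, and that $\Omega(d/(\gamma\varepsilon^2))$ are necessary. The upper bound follows from a procedure that learns the whole transition operator, with optimal query complexity, in a sense that preserves all singular values of all its powers. Adaptivity is essential: a fixed allocation can require $\Omega(d^{3/2}/\gamma)$ transitions. For unknown $\pi$, the minimax cost is $\tilde\Theta(\min\{dK,1/\pi_\star\}/(\gamma\varepsilon^2))$, where $K$ bounds the ratio of stationary masses across one transition. The proofs combine adaptive estimation of heavy-tailed rows, a recursion that recovers their total covariance from their means, and an entropy bound for weighted particles.

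## 1 Introduction

Paulin's pseudo-spectral gap $\gamma$ sets the effective sample size in concentration inequalities for nonreversible Markov chains [14]. Its estimation from a trajectory is now well understood. Hsu et al. [7] treated reversible chains, Wolfer and Kontorovich [17, 18] removed reversibility, and [11] established the minimax rate $\tilde\Theta((\pi_\star\gamma\varepsilon^2)^{-1})$ at relative precision $\varepsilon$. Tildes hide logarithmic factors. The factor $1/\pi_\star$ is the main limitation of these results. It is exponential in the number of states for a biased walk on a path, and it is unbounded already on two states. The lower bound in [11] shows that knowing $\pi$ does not remove it.

That lower bound charges for the time spent waiting to enter a rare state. Someone who runs a sampler can instead restart it there. This does not immediately solve the problem. The gap is defined in $\ell^2(\pi)$, where a very unlikely transition into a rare state can carry much of the variance. A forward simulator cannot be asked where a state is entered from, and without reversibility the outgoing transitions do not reveal this.

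Earlier work with restarts concerns the reversible case. Combes and Touati [5] estimate the gap from return probabilities in small memory. Jin et al. [9, Theorem 1.14] approximate the normalized adjacency matrix of an undirected graph to additive error $\eta$ from $O(d\eta^{-2}\log d)$ random steps, with degrees revealed. Directed graphs have sparsifiers that preserve powers [1, 4], but these are computed from the full list of edge weights. For a general chain, drawing $N$ transitions per state gives mean squared operator error at most $d/N$, so this direct approach has total cost quadratic in $d$.

We obtain a near-linear cost for every chain with known stationary law, which is the usual situation in Markov chain Monte Carlo. The stationary minimum disappears from the bound, including its logarithm. When $\pi$ is unknown, the global quantity $1/\pi_\star$ can be replaced by $d$ times a local ratio of stationary masses. Both rates are optimal up to logarithms.

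The proof uses three ideas. First, given an upper bound on the total one-step variance, two rounds of sampling estimate all rows at once, however heavy their tails. The allocation is in the spirit of leverage-score sampling [15], and truncation before matrix concentration is used as in [12]. Second, stationarity expresses the total variance through the conditional means. A coarse estimate of the chain therefore supplies the variance bound needed for a finer one. A similar halving of a regularization scale appears in [10]. Third, when $\pi$ is unknown, the variance of a weighted particle estimate of $\pi$ is bounded by a telescoping sum of entropies.

We now give the definitions. Let $P$ be a transition matrix on $[d]$, $d\ge2$. A *query* at $x$ returns an independent draw from $P(x,\cdot)$. The state $x$ may depend on earlier answers. For positive weights $w$, put $\|f\|_w^2=\sum_xw_xf_x^2$, and let $\operatorname{Var}_x(f)$ be the variance of $f$ under $P(x,\cdot)$. Let $\pi$ be a positive stationary law of $P$, written as a row vector, and let $\Pi=\mathbf 1\pi$. Stationarity gives
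$$V_P(f)^2:=\sum_x\pi_x\operatorname{Var}_x(f)=\|f\|_\pi^2-\|Pf\|_\pi^2.\tag{1}$$
Thus $P$ is a contraction of $\ell^2(\pi)$, and $V_P$ is a seminorm. Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values in $\ell^2(\pi)$, and set
$$a_k=1-\sigma_2(P^k)^2=\min_{\pi f=0,\ \|f\|_\pi=1}V_{P^k}(f)^2,\qquad \gamma=\gamma_{\rm ps}(P)=\sup_{k\ge1}\frac{a_k}{k}.\tag{2}$$
For ergodic $P$ we have $\gamma>0$, and the supremum is attained at some $k\le1/\gamma$. Relative error $\varepsilon$ means $|\hat\gamma-\gamma|\le\varepsilon\gamma$. The letters $c,C,\varepsilon_0$ denote positive universal constants. Unmarked norms are Euclidean, and $e_x$ is a coordinate column vector.

A transition matrix $Q$ with $\pi Q=\pi$ is *$\eta$-close* to $P$ if
$$\|(Q-P)f\|_\pi\le\eta V_P(f)+\eta^2\|f\|_\pi\qquad\text{for every }f.\tag{3}$$
The first term is the root mean square error for one fixed $f$ after $\eta^{-2}$ draws from every state. Condition (3) asks for essentially this accuracy for all $f$ simultaneously.

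**Theorem 1 (Optimal learning with a known stationary law).** *Let $\pi$ be known, $0<\eta\le1$, and $0<\delta\le1/3$. There is a procedure that, for every $P$ with $\pi P=\pi$, makes at most*
$$C\,\frac d{\eta^2}\log\frac d\delta\tag{4}$$
*queries and returns a transition matrix $Q$ that is $\eta$-close to $P$ with probability at least $1-\delta$. On that event, for all $j$ and $k$,*
$$\Big|\sqrt{1-\sigma_j(Q^k)^2}-\sqrt{1-\sigma_j(P^k)^2}\Big|\le3\eta\sqrt k,\qquad\Big|\sqrt{\gamma_{\rm ps}(Q)}-\sqrt{\gamma_{\rm ps}(P)}\Big|\le3\eta.\tag{5}$$
*If $d\ge4$ and $\eta\le1/260$, then for every $\pi$, returning an $\eta$-close matrix with this probability requires $cd\eta^{-2}\log(d/\delta)$ queries.*

For a class of chains, let $n^*$ be the least number of queries that gives relative error $\varepsilon$ with probability at least $2/3$ throughout the class. In the next two theorems, $d\ge4$, $0<g\le1/8$, and $0<\varepsilon\le\varepsilon_0$.

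**Theorem 2 (Minimax bounds, known law).** *For every positive law $\pi$, the class of ergodic chains with stationary law $\pi$ and $\gamma\ge g$ satisfies*
$$\frac{cd}{g\varepsilon^2}\le n^*\le\frac{Cd\log d}{g\varepsilon^2}.\tag{6}$$
*There is also a procedure that is given no bound on $\gamma$ and, with probability at least $1-\delta$, stops with relative error at most $\varepsilon$ after at most*
$$\frac{Cd}{\gamma\varepsilon^2}\log\frac{d\log(2/(\gamma\varepsilon))}{\delta}\tag{7}$$
*queries. For some $\pi$, any procedure that fixes the number of queries at each state in advance needs $cd^{3/2}/g$ queries.*

For $0<p\le1/d$ and $K\ge1$, let $\mathcal C(d,p,g,K)$ consist of the ergodic chains with $\pi_\star\ge p$, $\gamma\ge g$, and
$$\pi_x\le K\pi_y\quad\text{whenever }P(x,y)>0.\tag{8}$$

**Theorem 3 (Minimax bounds, unknown law).** *The class $\mathcal C(d,p,g,K)$ satisfies*
$$c\,\frac{\min\{dK,1/p\}}{g\varepsilon^2}\le n^*\le C\,\frac{\min\{dK,1/p\}}{g\varepsilon^2}\log^4\frac1{pg\varepsilon}.\tag{9}$$

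Condition (8) forces $\pi_\star\ge K^{1-d}/d$. For bounded $K$, the cost is therefore polynomial in $d$, $1/g$ and $1/\varepsilon$, even when $1/\pi_\star$ is exponential. For $K\ge1/p$ the condition is vacuous, and (9) shows that restarts alone do not improve the single-trajectory rate. Knowledge of $\pi$ alone does not improve it either [11, Theorem 2]. Together they replace $1/p$ by $d$. All bounds count queries; we have not optimized running times or constants.

Section 2 shows that closeness passes to powers. Sections 3 and 4 prove the upper bounds for known and unknown stationary laws. Section 5 proves the lower bounds, except the one for fixed allocations, which is in Appendix A.

## 2 Closeness and its lag structure

One-step variances telescope along the chain, so errors of the form (3) accumulate as the square root of the lag. This use of the law of total variance is familiar from reinforcement learning [3]. It lets a single one-step estimate serve at every lag.

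**Lemma 1 (Powers).** *If $Q$ is $\eta$-close to $P$, then $Q^k$ is $\eta\sqrt k$-close to $P^k$, and*
$$|V_{Q^k}(f)-V_{P^k}(f)|\le3\eta\sqrt k\,\|f\|_\pi\qquad\text{for every }f.\tag{10}$$
*In particular, (5) holds.*

*Proof.* By (1),
$$\sum_{t<k}V_P(P^tf)^2=V_{P^k}(f)^2\le\|f\|_\pi^2.\tag{11}$$
Write $Q^k-P^k=\sum_{t<k}Q^{k-1-t}(Q-P)P^t$. Both matrices are contractions, so Cauchy–Schwarz gives
$$\|(Q^k-P^k)f\|_\pi\le\sum_{t<k}\big(\eta V_P(P^tf)+\eta^2\|f\|_\pi\big)\le\eta\sqrt k\,V_{P^k}(f)+k\eta^2\|f\|_\pi.$$
This is the first claim, and it reduces (10) to $k=1$.

Let $\|f\|_\pi=1$, $u=V_P(f)$, and $v=V_Q(f)$. By (1) and (3), $|v^2-u^2|\le2\eta u+2\eta^2$. Hence $v\le u+2\eta$. Also $(u-\eta)^2\le v^2+3\eta^2$, so $u\le v+3\eta$. This proves (10).

The number $1-\sigma_j(P^k)^2$ is the $j$th smallest eigenvalue of the form $V_{P^k}^2$ on $\ell^2(\pi)$. The min-max principle therefore gives the first part of (5). For the second, take $j=2$, divide by $\sqrt k$, and take the supremum over $k$. $\square$

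## 3 Adaptive estimation of all rows

We use the matrix Bernstein inequality [16, Theorem 1.6]. Let $X_i$ be independent centered $d\times d$ matrices with $\|X_i\|\le b$. If both $\|\sum_i\mathbb EX_iX_i^T\|$ and $\|\sum_i\mathbb EX_i^TX_i\|$ are at most $v$, then
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).\tag{12}$$

A bound on the total variance controls one of the two variance terms. The other depends on the individual rows, and we control it by giving more queries to rows with larger spread. The spread of a heavy-tailed row cannot be estimated reliably, but a truncated version can.

**Proposition 1 (Estimation relative to a variance bound).** *Let $P$ be any transition matrix. Suppose we are given positive weights $w$ and a positive definite matrix $M$ such that*
$$\sum_xw_x\operatorname{Var}_x(f)\le f^TMf\qquad\text{for every }f.\tag{13}$$
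*For $0<\eta\le1$ and $0<\delta<1$, there is a procedure that makes at most $640\,d\eta^{-2}\log(4d^2/\delta)$ queries and returns a transition matrix $\bar P$ such that, with probability at least $1-\delta$,*
$$\|(\bar P-P)f\|_w^2\le\eta^2f^TMf\qquad\text{for every }f.\tag{14}$$
*The query bound holds even if (13) fails.*

*Proof.* Put $z_{xy}=\sqrt{w_x}\,M^{-1/2}e_y$. Let $Z_x=z_{xY}$ with $Y\sim P(x,\cdot)$, and let $m_x$ and $\Sigma_x$ be its mean and covariance. If $f=M^{-1/2}u$, then $u^TZ_x=\sqrt{w_x}f_Y$. Thus (13) gives
$$\sum_x\Sigma_x\preceq I,\qquad\sum_x\ell_x\le d,\qquad\text{where }\ell_x=\operatorname{tr}\Sigma_x.\tag{15}$$
Likewise, (14) says that the matrix with rows $(\sum_y\bar P(x,y)z_{xy}-m_x)^T$ has norm at most $\eta$. Set $q=\eta^2/64$ and $\Lambda=\log(4d^2/\delta)$.

*First round.* Query each state $n_0=\lceil3\Lambda/q\rceil$ times. Define
$$\psi_{xy}(R)=\mathbb E\min\{\|Z_x-z_{xy}\|^2/R^2,\,1\},$$
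and let $\hat\psi_{xy}$ be its empirical version. Both are continuous, nonincreasing, and tend to zero as $R\to\infty$. Let $R_x$ be the least $R\ge q^{-1/2}$ such that $\hat\psi_{xy}(R)\le2q$ for some $y$, and let $y(x)$ be such a state. We claim that, except with probability $2d^2e^{-\Lambda}$,
$$R_x^2\le\frac{1+2\ell_x}q\quad\text{and}\quad\psi_{x,y(x)}(R_x)\le4q\qquad\text{for every }x.\tag{16}$$

For the first inequality, some $y$ satisfies $\|z_{xy}-m_x\|^2\le\ell_x$, and then $\mathbb E\|Z_x-z_{xy}\|^2\le2\ell_x$. At $R^2=(1+2\ell_x)/q$ we therefore have $\psi_{xy}(R)\le q$. By Chernoff's bound, $\hat\psi_{xy}(R)>2q$ has probability at most $e^{-n_0q/3}$.

For the second, only pairs with $\psi_{xy}(q^{-1/2})>4q$ matter. For such a pair choose $R^*$ with $\psi_{xy}(R^*)=4q$. The event $\hat\psi_{xy}(R^*)\le2q$ has probability at most $e^{-n_0q/2}$. Outside it, $\hat\psi_{xy}(R)\le2q$ forces $R>R^*$, and hence $\psi_{xy}(R)\le4q$. A union bound proves the claim.

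*Second round.* If $\sum_xR_x^2>3d/q$, return the identity matrix. By (15), this does not happen under (16). Otherwise put $N_x=\lceil\Lambda R_x^2\rceil$ and query $x$ another $2N_x$ times. Accept an answer $y$ if $\|z_{xy}-z_{x,y(x)}\|\le R_x$. Let $\bar P(x,\cdot)$ be the empirical law of the first $N_x$ accepted answers, and return the identity if some state has too few. The two rounds use at most $10d\Lambda/q$ queries, as claimed.

Condition on a first round satisfying (16). The rejection probability $\rho_x$ is at most $4q\le1/16$. Since $N_x\ge64\Lambda$, Hoeffding's inequality shows that all states have enough accepted answers, except with probability $de^{-\Lambda}$. For the analysis, extend each sequence of answers indefinitely. The accepted vectors $Z'_{x,i}$ are then independent draws from the conditional law of $Z_x$ given acceptance. Denote its mean and covariance by $m'_x$ and $\Sigma'_x$.

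Since $Z_x-m_x$ is centered, Cauchy–Schwarz gives
$$\big(u^T(m'_x-m_x)\big)^2=\frac{\big(\mathbb E[u^T(Z_x-m_x)\mathbf 1_{\rm reject}]\big)^2}{(1-\rho_x)^2}\le5q\,u^T\Sigma_xu.$$
Summing over $x$ shows that the matrix with rows $(m'_x-m_x)^T$ has norm at most $\sqrt{5q}$. Moreover,
$$\Sigma'_x\preceq2\Sigma_x,\qquad\operatorname{tr}\Sigma'_x\le\frac{R_x^2\,\psi_{x,y(x)}(R_x)}{1-\rho_x}\le5qR_x^2.$$

The remaining error is the sum of the matrices $e_x(Z'_{x,i}-m'_x)^T/N_x$ over $x$ and $i\le N_x$. Each has norm at most $2R_x/N_x\le2\sqrt q/\Lambda$. The two variance terms in (12) are
$$\max_x\frac{\operatorname{tr}\Sigma'_x}{N_x}\le\frac{5q}\Lambda,\qquad\Big\|\sum_x\frac{\Sigma'_x}{N_x}\Big\|\le\frac{2q}\Lambda.$$
Hence this error is at most $5\sqrt q$, except with probability $2de^{-\Lambda}$. The total error is at most $8\sqrt q=\eta$, and the total failure probability is at most $4d^2e^{-\Lambda}=\delta$. $\square$

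To obtain (3), we need a form comparable to $V_P(f)^2+\eta^2\|f\|_\pi^2$. Sample variances do not provide one, because they miss the rare transitions. Identity (1) lets us compute it from a coarser estimate of the chain.

*Proof of the upper bound in Theorem 1.* We construct matrices $Q_i$ that are $\eta_i$-close to $P$, where $\eta_i=2^{-i}$. The matrix $Q_0=\Pi$ is $1$-close. Suppose $Q_{i-1}$ is $2\eta_i$-close, and define $M$ by
$$f^TMf=2V_{Q_{i-1}}(f)^2+72\eta_i^2\|f\|_\pi^2.$$
By (10), $V_{Q_{i-1}}(f)$ and $V_P(f)$ differ by at most $6\eta_i\|f\|_\pi$. Therefore
$$V_P(f)\le\sqrt{f^TMf}\le17\big(V_P(f)+\eta_i\|f\|_\pi\big).\tag{17}$$

Apply Proposition 1 with $w=\pi$, accuracy $\eta_i/34$, and failure probability $\delta_i$, to obtain $\bar P$. Let $Q_i$ minimize the convex function $\|\operatorname{diag}(\pi)^{1/2}(Q-\bar P)M^{-1/2}\|$ over transition matrices $Q$ with $\pi Q=\pi$. Since $P$ is feasible, (14) and the triangle inequality give
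$$\|(Q_i-P)f\|_\pi\le\frac{\eta_i}{17}\sqrt{f^TMf}.$$
By (17), $Q_i$ is $\eta_i$-close.

Stop at stage $r=\lceil\log_2(1/\eta)\rceil$ and take $\delta_i=2^{i-r-1}\delta$. The failure probabilities sum to at most $\delta$. The number of queries is at most
$$Cd\sum_{i\le r}4^i\big(\log(d/\delta)+r-i\big),$$
which is bounded by (4). Lemma 1 gives (5). $\square$

*Proof of the upper bounds in Theorem 2.* Take $\eta=\varepsilon\sqrt g/9$ and $\delta=1/3$ in Theorem 1. Then $\sqrt{\gamma_{\rm ps}(Q)}$ is within $\varepsilon\sqrt\gamma/3$ of $\sqrt\gamma$, which proves the upper bound in (6).

Without a bound on $\gamma$, run the same stages with $\delta_i=\delta/(2i^2)$, and put $\hat\gamma_i=\gamma_{\rm ps}(Q_i)$. With probability at least $1-\delta$,
$$|\sqrt{\hat\gamma_i}-\sqrt\gamma|\le3\cdot2^{-i}\qquad\text{for every }i.$$
Stop at the first $i$ with $2^{-i}\le\varepsilon\sqrt{\hat\gamma_i}/12$. Then $|\sqrt{\hat\gamma_i}-\sqrt\gamma|\le\varepsilon\sqrt{\hat\gamma_i}/4$, which implies relative error at most $\varepsilon$ for $\varepsilon\le1/2$. The stopping condition holds as soon as $2^{-i}\le\varepsilon\sqrt\gamma/14$. Summing the costs up to that stage gives (7). $\square$

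## 4 An unknown stationary law

We first estimate every stationary probability to small relative error. The method keeps equally many weighted particles at each state, and is an instance of the weighted ensemble of Huber and Kim [8]. Its martingale decomposition is standard [2]. The additional step is to bound the variance by entropy dissipation, which makes the bound independent of the number of time steps.

**Proposition 2 (Entrywise estimation of the stationary law).** *Let $P\in\mathcal C(d,p,g,K)$, $0<\xi\le1/2$, and $0<\delta\le1/3$. With at most*
$$\frac{CdK}{g\xi^2}\log^4\frac1{pg\xi\delta}$$
*queries, one can find a probability vector $w$ such that $\max_x|w_x/\pi_x-1|\le\xi$ with probability at least $1-\delta$.*

*Proof.* Put $\alpha=\xi/4$ and $T=\lceil(1+2\log(1/(p\alpha)))/g\rceil$. Submultiplicativity at a maximizing lag gives $\|P^t-\Pi\|_\pi^2\le e^{1-gt}$; see [11, (27)]. Consequently
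$$|P^T(x,y)/\pi_y-1|\le p^{-1}e^{(1-gT)/2}\le\alpha\qquad\text{for all }x,y,\tag{18}$$
where $P^T$ here is the $T$th power.

An *epoch* starts from a probability vector $\mu_0$ and sets $\mu_t=\mu_{t-1}\hat P_t$ for $t\le T$. Each $\hat P_t$ is an empirical transition matrix built from $N$ fresh queries per state. Suppose $\mu_0\le B\pi$ entrywise, with $B\ge1$. We claim that
$$|\mu_t(y)-(\mu_0P^t)(y)|\le\alpha B\pi_y\qquad\text{for all }t\le T\text{ and }y,\tag{19}$$
except with probability $2dT\exp(-\alpha^2N/(18K\log(1/p)))$.

Fix $t$ and $y$, and put $u_r(x)=P^r(x,y)/\pi_y$. Then $u_{r+1}=Pu_r$ and $\pi u_r=1$, so $0\le u_r(x)\le1/\pi_x$. By (8), $u_r$ takes values in $[0,K/\pi_x]$ on the support of $P(x,\cdot)$. Let $\varphi(u)=u\log u$. On that interval, $\varphi(u)-\pi_xu^2/(2K)$ is convex. Jensen's inequality gives
$$\pi_x\operatorname{Var}_x(u_r)\le2K\big[(P\varphi(u_r))(x)-\varphi(u_{r+1}(x))\big].$$
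Multiply by $\pi_x$ and sum over $x$ and $r$. The right side telescopes by stationarity. Since $\pi\varphi(u_0)=\log(1/\pi_y)$ and $\pi\varphi(u_r)\ge0$, we obtain
$$\sum_{r\ge0}\sum_x\pi_x^2\operatorname{Var}_x(u_r)\le2K\log(1/p).\tag{20}$$

Now write
$$\frac{\mu_t(y)-(\mu_0P^t)(y)}{\pi_y}=\sum_{s=1}^t\mu_{s-1}(\hat P_s-P)u_{t-s}.$$
Multiply the $s$th term by the indicator of $\mu_{s-1}\le2B\pi$, and reveal the draws one at a time. The result is a martingale with increments bounded by $b=2BK/N$. By (20), its predictable variance is at most $v=8B^2K\log(1/p)/N$. Freedman's inequality [6] bounds the probability of a deviation exceeding $\alpha B$ by
$$2\exp\Big(-\frac{\alpha^2B^2}{2v+2b\alpha B/3}\Big)\le2\exp\Big(-\frac{\alpha^2N}{18K\log(1/p)}\Big).$$
Take a union bound over $t$ and $y$. Since $\mu_0P^t\le B\pi$, induction on $t$ shows that all the indicators equal one outside the exceptional event. This proves (19).

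By (18) and (19), the epoch ends with $|\mu_T(y)/\pi_y-1|\le2\alpha B$ for every $y$. In particular, $\mu_T\le\max\{2,B/2\}\pi$. Any initial vector satisfies the hypothesis with $B=1/p$. After $\lceil\log_2(1/p)\rceil$ consecutive epochs we may take $B=2$, and one further epoch gives error at most $4\alpha=\xi$. Choose $N$ so that the failure probabilities sum to at most $\delta$. Each epoch costs $dNT$ queries, and $d\le1/p$, so the stated bound follows. $\square$

An approximate stationary law cannot be substituted into the difference in (1), because its error may exceed the gap. The sum of variances in (11), however, is stable under relative changes of the weights. Under (8), these variances can be sampled directly, by a regularized comparison like the one in [11, Proposition 1].

*Proof of the upper bound in Theorem 3.* A single trajectory is an admissible query strategy. By [11, Theorem 2], it needs at most $C(pg\varepsilon^2)^{-1}\log(24d/(pg))$ steps. It remains to prove the bound involving $dK$.

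Let $\xi\le1/10$ be a small constant multiple of $\varepsilon$, and put $\eta=\xi\sqrt g$. We use three sampling steps, each with failure probability at most $1/9$. First obtain $w$ from Proposition 2, and condition on its success. The form $S(f)=\sum_xw_x\operatorname{Var}_x(f)$ is within a factor $1\pm\xi$ of $V_P(f)^2$. Also $w_x\le2Kw_y$ whenever $P(x,y)>0$.

Next draw $N$ independent pairs $(Y_{x,i},Y'_{x,i})$ from every row, and put
$$\hat S(f)=\sum_x\frac{w_x}{2N}\sum_{i=1}^N\big(f(Y_{x,i})-f(Y'_{x,i})\big)^2.$$
Its mean is $S(f)$, and each summand lies between $0$ and $(2K/N)\|f\|_w^2$. In the inner product defined by $S(f)+\tau\|f\|_w^2$, the summands are positive semidefinite, have norm at most $2K/(N\tau)$, and have total mean at most $I$. Thus (12) applies with $b=v=2K/(N\tau)$. For $N=\lceil CK\eta^{-2}\log d\rceil$, we obtain
$$|\hat S(f)-S(f)|\le t\big(S(f)+\tau\|f\|_w^2\big)\quad\text{for all }f,\qquad(\tau,t)\in\{(g,\xi),\,(\eta^2,1/2)\}.\tag{21}$$

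By the second case, the form $f^TMf=2\hat S(f)+2\eta^2\|f\|_w^2$ lies between $S(f)$ and $3S(f)+3\eta^2\|f\|_w^2$. For the third step, apply Proposition 1 with accuracy $\eta/2$. Since $\frac34\cdot\frac{1+\xi}{1-\xi}\le1$, the error $E=\bar P-P$ satisfies
$$\|Ef\|_\pi\le\eta V_P(f)+\eta^2\|f\|_\pi.\tag{22}$$
Our estimator is
$$\hat\gamma=\max_{k\le1/g}\frac{\hat a_k}k,\qquad\hat a_k=\min_{f\text{ nonconstant}}\frac{\sum_{t<k}\hat S(\bar P^tf)}{\min_{a\in\mathbb R}\|f-a\mathbf 1\|_w^2}.\tag{23}$$

The quotient is unchanged by scaling $f$ or adding a constant, so assume $\pi f=0$ and $\|f\|_\pi=1$. Its denominator is then within $\xi$ of one. Fix $k\le1/g$ and put
$$f_t=\bar P^tf,\qquad A^2=\sum_{t<k}V_P(f_t)^2,\qquad D=\sum_{t<k}\|Ef_t\|_\pi.$$
We have $f_t=P^tf+\sum_{s<t}P^{t-1-s}Ef_s$. Contractivity, Minkowski's inequality, and (11) applied to each $Ef_s$ give
$$\|f_t\|_\pi\le1+D\quad(t<k),\qquad|A-V_{P^k}(f)|\le D.$$
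In particular $A\le1+D$, so (22) yields $D\le(\eta\sqrt k+k\eta^2)(1+D)$. Since $\eta\sqrt k\le1/10$, it follows that $D\le3\xi\sqrt{kg}$.

Combining these bounds with the first case of (21), the quotient in (23) differs from $V_{P^k}(f)^2$ by at most $C\xi(V_{P^k}(f)^2+kg)$. Minimizing over $f$ gives
$$|\hat a_k-a_k|\le C\xi(a_k+kg)\le2C\xi k\gamma.$$
A maximizing lag in (2) is at most $1/g$. Hence $|\hat\gamma-\gamma|\le\varepsilon\gamma$ when $\xi$ is a sufficiently small multiple of $\varepsilon$. The cost of Proposition 2 dominates the other two steps. $\square$

## 5 The minimax lower bounds

We use two standard facts. First, the relative entropy between the transcripts of a procedure under $P$ and $P'$ is
$$\sum_z\mathbb E_P[N_z]\,\mathrm{KL}(P(z,\cdot)\,\|\,P'(z,\cdot)),\tag{24}$$
where $N_z$ counts the queries at $z$. Each row divergence is at most the corresponding $\chi^2$ divergence. Second, if two gaps are at most $2s$ and differ by more than $4\varepsilon s$, their intervals of successful estimation are disjoint. A successful estimator then forces total variation distance at least $1/3$ between the transcripts. By Pinsker's inequality, their relative entropy is at least $2/9$.

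The first construction slows down individual states while keeping an arbitrary stationary law fixed.

*Proof of the lower bounds in Theorem 1 and (6).* Let $J=\{x:\pi_x\le1/4\}$, so that $|J|\ge d-3\ge d/4$. For $0<s,\Delta\le1/4$ and $\theta\in\{0,1\}^J$, extended by zero outside $J$, define
$$P_\theta=(1-s)I+s\Pi+s\Delta\sum_x\theta_x(e_x-\pi_x\mathbf 1)(e_x^T-\pi).$$
Put $\bar\theta=\sum_x\pi_x\theta_x$. The sum has $(z,y)$ entry $\pi_y(\bar\theta-\theta_z-\theta_y)$ for $z\ne y$, and diagonal entry $\theta_z(1-2\pi_z)+\pi_z\bar\theta$. Thus $P_\theta$ is a transition matrix, reversible with respect to $\pi$, with $P_\theta(z,y)\ge s\pi_y/2$ and $P_\theta(z,z)\ge3/4$.

Let $\theta^x$ be $\theta$ with coordinate $x$ flipped. These entry bounds show that the $\chi^2$ divergence between row $z$ of $P_\theta$ and of $P_{\theta^x}$ is at most $2s\Delta^2\pi_x$ for $z\ne x$, and at most $3s\Delta^2$ for $z=x$. By (24), the transcript laws after $n$ queries satisfy
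$$\sum_{x\in J}\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^x})\le5ns\Delta^2.\tag{25}$$

For Theorem 1, take $s=1/4$ and $\Delta=65\eta$. If $\theta_x\ne\theta'_x$, the $(x,x)$ entries of the two chains differ by at least $s\Delta/4>4\eta$. An $\eta$-close matrix is within $2\eta$ of the truth in operator norm, and hence in every diagonal entry. It therefore yields $\hat\theta$ with $\mathbb P_\theta(\hat\theta=\theta)\ge1-\delta$. Data processing gives
$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^x})\ge\frac23\log\frac1{\mathbb P_{\theta^x}(\hat\theta=\theta)}-\log2.$$
The average of $\mathbb P_{\theta^x}(\hat\theta=\theta)$ over $\theta$ and $x$ is at most $\delta/|J|$. By Jensen's inequality and (25),
$$\frac{5ns\Delta^2}{|J|}\ge\frac23\log\frac{|J|}\delta-\log2\ge c\log\frac d\delta,$$
where we used $|J|/\delta\ge3$. This completes the proof of Theorem 1.

For (6), take $s=2g$ and $\Delta=5\varepsilon$, and compare $\theta=0$ with $\theta=e_x$. Their absolute spectral gaps are $s$ and $s(1-\Delta(1-\pi_x))$. A reversible chain with absolute gap $h$ has pseudo-spectral gap $h(2-h)$. The two pseudo-spectral gaps therefore lie in $[g,2s]$ and differ by at least $s\Delta$. Every term of (25) at $\theta=0$ must be at least $2/9$, so $n\ge cd/(g\varepsilon^2)$. $\square$

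The remaining lower bounds use nonreversible chains whose eigenvalues stay fixed. The pseudo-spectral gap varies with the size of a Jordan block in $\ell^2(\pi)$.

**Lemma 2 (A Jordan block).** *Fix a positive law $\pi$, a state $x$, and $0<s\le1/4$. Let $\nu,\omega$ be probability row vectors with disjoint supports avoiding $x$, such that $\pi_x\nu\le\pi$ and $\omega\le2\pi$. Put*
$$P=(1-s)I+s\Pi+\frac s4(e_x-\pi_x\mathbf 1)(\nu-\omega),\qquad\beta^2=\frac{\pi_x(1-\pi_x)}{16}\sum_y\frac{\nu_y^2+\omega_y^2}{\pi_y}.$$
*Then $P$ is a transition matrix with stationary law $\pi$ and $P(z,y)\ge s\pi_y/2$. Moreover, $\beta\le1/3$ and $\gamma_{\rm ps}(P)=G_s(\beta)$, where $G_s:[0,1/3]\to[2s/3,2s]$ depends only on $s$ and satisfies*
$$G_s(\beta')-G_s(\beta)\ge\frac s{32}(\beta-\beta')\qquad(\beta'\le\beta).\tag{26}$$

*Proof.* The entry bounds and stationarity follow directly from the hypotheses. They also give $16\beta^2\le(1-\pi_x)(1+2\pi_x)\le9/8$.

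Put $\lambda=1-s$. On mean-zero functions, $P=\lambda I+sF$, where $F$ has rank one, norm $\beta$, and square zero. In an orthonormal basis, $P$ is therefore a triangular $2\times2$ block together with a multiple of the identity. Since $P^k=\lambda^kI+ks\lambda^{k-1}F$ on this space,
$$a_k=1-\lambda^{2k}h(ks\beta/\lambda)^2,\qquad h(u)=\frac{u+\sqrt{u^2+4}}2.$$
This defines $G_s(\beta)=\sup_ka_k/k$. The bounds $1\le h(u)\le1+u$ give $a_k\le2ks$ and $a_1\ge s(1-\beta)\ge2s/3$.

A maximizing lag for $\beta$ therefore satisfies $k\le3/(2s)$, so $\lambda^{2k}\ge(3/4)^{12}>1/32$. Since $(h^2)'\ge1$, evaluating $a_k/k$ at this lag with $\beta'$ in place of $\beta$ proves (26). $\square$

*Proof of the lower bound in Theorem 3.* Put $\rho=\max\{p,2/(dK)\}$. If $\rho>1/(2d)$, then $\min\{dK,1/p\}\le4d$, and the claim follows from (6) with uniform $\pi$. Assume therefore that $\rho\le1/(2d)$.

For $t\in[1,2]$, give state $1$ mass $\rho$ and state $2$ mass $t\rho$. Spread the remaining mass $r=1-(1+t)\rho\ge5/8$ uniformly over the other states. Apply Lemma 2 with $s=2g$, $x=1$, $\nu=e_2^T$, and $\omega$ uniform on $\{3,\dots,d\}$. All stationary masses lie in $[\rho,2/d]$, so these chains belong to $\mathcal C(d,p,g,K)$. Here
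$$16\beta^2=(1-\rho)\Big(\frac1t+\frac\rho r\Big),$$
whose derivative in $t$ is at most $-\frac78(\frac14-\frac1{25})$. By (26), the choices $t=1$ and $t=1+\Delta$ have gaps differing by more than $4\varepsilon s$, where $\Delta$ is a suitable constant multiple of $\varepsilon$. We choose $\varepsilon_0$ so that $\Delta\le1$.

The two transition matrices differ only in the term $s\Pi$. Taking $t=1$ as the reference, every row has $\chi^2$ divergence at most
$$2s\Delta^2\big(\rho+\rho^2/r\big)\le3s\Delta^2\rho.$$
Whatever states are queried, (24) is thus at most $3ns\Delta^2\rho$. It must be at least $2/9$, so $n\ge c/(\rho g\varepsilon^2)$. Finally, $1/\rho\ge\frac12\min\{dK,1/p\}$. $\square$

The two stationary laws in this proof agree entrywise within a factor $1+O(\varepsilon)$. Knowing $\pi$ only to that accuracy therefore does not remove the dependence on $p$.

## A A lower bound for fixed allocations

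We prove the last assertion of Theorem 2 by placing Paninski's uniformity-testing instance [13] in a row that receives few queries.

Let $m=\lfloor(d-1)/3\rfloor\ge d/6$ and $\rho=d^{-2}$. Take $m$ *hubs* of stationary mass $m\rho$ each, and $m$ pairs of *leaves*, each leaf having mass $\rho$. The remaining mass $r$ exceeds $1/2$. Spread it uniformly over the other states, and let $\omega$ be the uniform law on those states.

Given an allocation $(N_z)$ of $n$ queries, choose a hub $x$ with $N_x\le n/m$. Apply Lemma 2 at $x$ with $s=2g$. For the chain $P_0$, let $\nu$ be uniform on all leaves. For $\zeta\in\{\pm1\}^m$, define $P_\zeta$ by taking $\nu$ uniform on the $m$ leaves selected by $\zeta$, one from each pair. The values of $16\beta^2$ are respectively
$$(1-\pi_x)\Big(\frac12+\frac{\pi_x}r\Big)\qquad\text{and}\qquad(1-\pi_x)\Big(1+\frac{\pi_x}r\Big).$$
By (26), all the $P_\zeta$ share a gap that differs from that of $P_0$ by at least $cs$. For small $\varepsilon_0$, a successful estimator must therefore distinguish the transcript under $P_0$ from the uniform mixture of the transcripts under the $P_\zeta$.

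Let $b_{z,i}$ be the sum of $(P_\zeta(z,y)-P_0(z,y))^2/P_0(z,y)$ over the two leaves $y$ of pair $i$. It does not depend on $\zeta$. In row $x$, each difference has absolute value at most $s/(8m)$ and at most $P_0(x,y)$, so $b_{x,i}\le s/(4m)$. In any other row, each difference has absolute value $s\rho/8$, so $b_{z,i}\le s\rho/16$. Hence
$$B_i:=\sum_zN_zb_{z,i}\le\frac{ns}{2m^2}.$$
For independent uniform $\zeta$ and $\zeta'$, the $\chi^2$ divergence of the mixture from the transcript under $P_0$ satisfies
$$1+\chi^2=\mathbb E\prod_z\Big(1+\sum_ib_{z,i}\zeta_i\zeta'_i\Big)^{N_z}\le\mathbb E\exp\Big(\sum_iB_i\zeta_i\zeta'_i\Big)\le\exp\Big(\frac{n^2s^2}{8m^3}\Big).$$
If $ns\le m^{3/2}$, the total variation distance is at most $\frac12\sqrt{e^{1/8}-1}<1/3$. Successful estimation therefore requires $n>m^{3/2}/(2g)\ge cd^{3/2}/g$. $\square$
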